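# Completeness of Awareness Logic with Partition under Every Symmetric Assumption on Awareness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Awareness Logic with Partition ($\mathcal{ALP}$), due to Kubono, Racharak and Tojo, treats two worlds as indistinguishable when they agree on the atoms in an awareness set. Its completeness theorem concerns the class of all models, whereas applications come with assumptions on the awareness sets. We prove completeness for every *symmetric* assumption, that is, every assumption invariant under renaming atoms within finitely many sorts. It suffices to add finitely many axiom schemas about awareness alone and one finitary rule that depends only on the sorts. Each resulting logic has models of exponential size. For infinitely many atoms and sorts recognizable in polynomial time, satisfiability is NP-complete for a single agent with awareness of bounded size, and EXPTIME-complete otherwise. For infinitely many atoms and assumptions that depend only on which Boolean combinations of awareness sets are empty, we determine exactly when finitely many schemas can replace the rule. We also show that the original system is incomplete for two or more agents, and that one schema repairs it when there are infinitely many atoms.

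## 1 INTRODUCTION

Agents who reason about one another rarely have the same vocabulary. Fagin and Halpern (1988) represented this by giving each agent an *awareness set*, which separates explicit from implicit knowledge. Kubono et al. (2023) let awareness act on possible worlds as well. In their logic $\mathcal{ALP}$, worlds are indistinguishable when they agree on all atoms in the relevant awareness set. Their main theorem states that a Hilbert-system $\mathbf{ALP}$ is complete for the class of all models.

However, one usually assumes something about awareness. An agent may attend to at most seven atoms, overlook at most two that another agent notices, or be aware only of things that some colleague is aware of. Such assumptions change the laws of indistinguishability, because atoms absent from a formula still affect its truth. They also limit the atoms from which a countermodel can be built.

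In this paper, we treat all these assumptions at once. Divide the atoms into finitely many sorts, possibly just one, and call an assumption *symmetric* if it is invariant under renaming within sorts. It need not be definable or decidable. We prove the following.

- Every symmetric assumption is axiomatized by $\mathbf{ALP}$, finitely many schemas about awareness, and one finitary rule. Satisfiable formulas have models of exponential size (Theorems 1 and 2).
- For infinitely many atoms and polynomial-time sorts, each of these logics has an NP-complete or an EXPTIME-complete satisfiability problem, and we say which (Theorem 3).
- For infinitely many atoms and *qualitative* assumptions, which do not count atoms, finitely many schemas can replace the rule exactly when the assumption satisfies a convexity condition (Theorem 4).

The class of all models is one instance, and there the published theorem needs a correction. It holds exactly when there is one agent and there are infinitely many atoms (Corollary 2).

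Section 2 presents an example. Section 3 recalls $\mathcal{ALP}$ and defines symmetric assumptions. Section 4 gives the Hilbert-systems and proves soundness and completeness. Section 5 studies complexity and the elimination of the rule. Section 6 discusses related work, and Section 7 closes the paper.

## 2 EXAMPLE: RESTAURANT INSPECTION

The following situation involves an assumption that names no atom.

**Example.** *Inspectors $a$ and $b$ have checklists drawn from an open-ended catalogue. One list includes the other, but we are not told which, nor what is on them. Today, the answers on $b$'s list settle that the kitchen is safe, while the answers on $a$'s list do not.*

Some item must be on $b$'s list and not on $a$'s, so $b$ has the longer list. Hence, in every situation, whatever $a$'s answers settle is also settled by $b$'s. This includes the situations that $a$ considers possible, those that $b$ considers possible from there, and so on.

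The inference passes through an item that nobody has named. Our rule formalizes such steps. We shall see that, for this example, no finite list of axiom schemas can do its work.

## 3 AWARENESS LOGIC WITH PARTITION

### 3.1 Language

Fix a non-empty countable set $\mathcal P$ of atoms and a non-empty finite set $\mathcal G$ of agents. Formulas are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid A^i_j\varphi\mid L_j\varphi\mid[\equiv]^i_j\varphi\mid C^i_j\varphi\mid K^i_j\varphi ,$$
with $p\in\mathcal P$ and $i,j\in\mathcal G$. Here $L_j$ is $j$'s implicit knowledge, while $A^i_j$ and $K^i_j$ are $j$'s awareness and explicit knowledge as seen by $i$. We write $At(\varphi)$ for the set of atoms of $\varphi$ and $\top$ for a fixed tautology.

Let $E=\mathcal G\times\mathcal G$. For $e=(i,j)$ we use the subscript $e$ in place of the two indices, and put $\bar e=j$. Let $\mathcal I=\mathcal G\cup E$, $\Box_j=L_j$ and $\Box_e=[\equiv]_e$. For a word $u=m_1\cdots m_k$ over $\mathcal I$, let $\Box_u=\Box_{m_1}\cdots\Box_{m_k}$. An *awareness formula* is a Boolean combination of formulas $A_ep$.

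### 3.2 Semantics

**Definition 1.** An *assignment* is a family $\mathscr A=(\mathscr A_e)_{e\in E}$ of subsets of $\mathcal P$ with $\mathscr A^i_j\subseteq\mathscr A^i_i$. It is a *profile* if all these sets are non-empty.

A *model over* $\mathscr A$ has a non-empty set $W$ of worlds, equivalence relations $R_j$ on $W$ for $j\in\mathcal G$, and a valuation $V:\mathcal P\to2^W$. We write $w\equiv_ev$, or $wR_ev$, if $w$ and $v$ agree on all atoms in $\mathscr A_e$.

The models of Kubono et al. (2023) are the models over profiles. Other assignments occur only in proofs. Let $T_e=(R_{\bar e}\circ{\equiv_e})^+$, which is the least equivalence relation containing $R_{\bar e}$ and $\equiv_e$.

**Definition 2.** Atoms and connectives are interpreted as usual, and:

- $w\vDash A_e\varphi$ iff $At(\varphi)\subseteq\mathscr A_e$;
- $w\vDash\Box_m\varphi$ iff $v\vDash\varphi$ whenever $wR_mv$;
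- $w\vDash C_e\varphi$ iff $v\vDash\varphi$ whenever $wT_ev$;
- $w\vDash K_e\varphi$ iff $w\vDash A_e\varphi$ and $w\vDash C_e\varphi$.

**Definition 3.** An *assumption* is a non-empty set $\mathcal H$ of profiles. We write $\vDash_{\mathcal H}\varphi$ if $\varphi$ is true at every world of every model over a member of $\mathcal H$. These formulas form the *logic of* $\mathcal H$.

Given a partition of $\mathcal P$ into finitely many *sorts*, $\mathcal H$ is *symmetric* if it is closed under all permutations of $\mathcal P$ that preserve each sort.

With one sort, this covers every condition on the cardinalities of Boolean combinations of awareness sets. With suitable sorts, it covers every finite set of profiles: take the regions of the Venn diagram of the sets involved. In particular, it covers every assumption when $\mathcal P$ is finite.

**Definition 4.** The *signature* of $p$ in $\mathscr A$ is $\{e\in E:p\in\mathscr A_e\}$. A *pattern* is a map $\tau$ from a non-empty finite set of atoms to subsets of $E$. It is described by
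$$d_\tau=\bigwedge_{p\in\operatorname{dom}\tau}\Big(\bigwedge_{e\in\tau(p)}A_ep\wedge\bigwedge_{e\notin\tau(p)}\neg A_ep\Big).$$
An assignment *extends* $\tau$ if it gives each $p\in\operatorname{dom}\tau$ the signature $\tau(p)$. A pattern is *allowed* by $\mathcal H$ if some member of $\mathcal H$ extends it, and *forbidden* otherwise.

An atom that is false everywhere distinguishes no worlds. This gives an observation used below.

(†) If $At(\varphi)\subseteq P$ and all atoms outside $P$ are false everywhere, then changing their signatures affects neither the relations $\equiv_e$ nor the truth of $\varphi$.

### 3.3 Formalization of the Example

Let $\mathcal H_{\rm cmp}$ consist of the profiles with $\mathscr A^a_a\subseteq\mathscr A^b_b$ or $\mathscr A^b_b\subseteq\mathscr A^a_a$. It is symmetric for one sort. Let $p$ mean that the kitchen is safe. For every $n$ and $\varphi$, the logic of $\mathcal H_{\rm cmp}$ contains
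$$[\equiv]^b_bp\wedge\neg[\equiv]^a_ap\to(L_aL_b)^n\big([\equiv]^a_a\varphi\to[\equiv]^b_b\varphi\big).$$
Indeed, $\mathscr A_e\subseteq\mathscr A_f$ implies ${\equiv_f}\subseteq{\equiv_e}$, and so makes $[\equiv]_e\psi\to[\equiv]_f\psi$ true everywhere. The antecedent excludes one inclusion, and the other gives the consequent.

## 4 HILBERT-SYSTEMS FOR SYMMETRIC ASSUMPTIONS

Table 1 recalls the system of Kubono et al. (2023). An *extension* of $\mathbf{ALP}$ is a set of formulas containing its axioms and closed under its rules.

**Table 1: The system $\mathbf{ALP}$, where $e,f\in E$ and $m\in\mathcal I$.**

| Name | Axiom or rule |
|---|---|
| TAUT | Propositional tautologies |
| AN, AA, A[≡], ACM, AL, AK | $A_e\varphi\leftrightarrow A_eO\varphi$ for $O$ among $\neg,A_f,[\equiv]_f,C_f,L_j,K_f$ |
| AC | $A_e(\varphi\wedge\psi)\leftrightarrow A_e\varphi\wedge A_e\psi$ |
| AN[≡] | $A_ep\wedge p\to[\equiv]_ep$ |
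| AI | $A^i_j\varphi\to A^i_i\varphi$ |
| KA, NKA | $A_e\varphi\to C_fA_e\varphi$ and $\neg A_e\varphi\to C_f\neg A_e\varphi$ |
| K, T, 5 | The S5 axioms for each $\Box_m$, and K for each $C_e$ |
| MIX | $C_e\varphi\to\varphi\wedge[\equiv]_eL_{\bar e}C_e\varphi$ |
| IND | $C_e(\varphi\to[\equiv]_eL_{\bar e}\varphi)\to(\varphi\to C_e\varphi)$ |
| KAC | $K_e\varphi\leftrightarrow A_e\varphi\wedge C_e\varphi$ |
| Rules | Modus ponens; necessitation for each $\Box_m$ and $C_e$ |

A *pseudo-model* is a model over an assignment in which each $\equiv_e$ is replaced, also in the definition of $T_e$, by an equivalence relation $S_e\subseteq{\equiv_e}$. The formulas true throughout a pseudo-model form an extension of $\mathbf{ALP}$. To see this, note that AN[≡] needs only $S_e\subseteq{\equiv_e}$, and that no other axiom or rule connects this relation with the valuation.

**Proposition 1.** *If $|\mathcal G|\ge2$ or $\mathcal P$ is finite, then $\mathbf{ALP}$ is incomplete for the set of all profiles.*

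*Proof.* Since $\mathscr A^i_j\subseteq\mathscr A^i_i$, the schema
$$[\equiv]^i_j\varphi\to[\equiv]^i_i\varphi\tag{INC}$$
is valid. For finite $\mathcal P$, so is $\bigvee_{p\in\mathcal P}A_ep$. Take a pseudo-model with empty awareness sets and two worlds, with $p$ true at exactly one. Let $S^i_i$ be total and all other relations the identity. It refutes the disjunction, and it refutes INC for $\varphi=p$ and $j\ne i$. ∎

The gap in the original proof is in its Lemma 3. That lemma checks that canonically related worlds agree on the awareness set, but the semantics also requires the converse.

For the rest of this section, fix sorts and a symmetric assumption $\mathcal H$. A *kind* is a pair of a sort and a subset of $E$. A pattern $\tau$ gives a kind to each atom in its domain. Let $\#\tau$ be the vector counting the atoms of each kind, with vectors ordered coordinatewise.

**Lemma 1.** *There is a finite set $F$ of non-zero vectors such that a pattern $\tau$ is forbidden iff $v\le\#\tau$ for some $v\in F$.*

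*Proof.* If $\#\tau\le\#\tau'$, there is a kind-preserving injection from $\operatorname{dom}\tau$ to $\operatorname{dom}\tau'$. It extends to a sort-preserving permutation of $\mathcal P$. By symmetry, if $\tau'$ is allowed, so is $\tau$.

Let $F$ consist of the minimal vectors of forbidden patterns. It is finite, because every subset of $\mathbb N^d$ has finitely many minimal elements (Dickson, 1913). ∎

**Definition 5.** The system $\mathbf{ALP}(\mathcal H)$ is the least extension of $\mathbf{ALP}$ that contains the *exclusion axioms* $\neg d_\tau$ for $\#\tau\in F$ and is closed under the rule
$$\frac{\alpha\wedge A_ep\wedge\ell\to\Box_u(\beta\to\ell)\qquad(p\in P,\ \ell\in\{p,\neg p\})}{\alpha\wedge[\equiv]_e\varphi\to\Box_u(\beta\to\varphi)}.\tag{SEP}$$
Here $\alpha,\beta,\varphi$ are formulas and $u$ is a word over $\mathcal I$. The finite set $P$ consists of $At(\alpha\wedge\beta)$ and one further atom from each sort that has any left. We write $\vdash_{\mathcal H}\varphi$ for membership in this system.

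Each vector in $F$ gives one schema, whose variables range over distinct atoms of specified sorts. Every forbidden pattern $\tau$ has a restriction with vector in $F$, so $\vdash_{\mathcal H}\neg d_\tau$. The rule says that a passage preserving all atoms of $\mathscr A_e$ stays within an $\equiv_e$-class.

### 4.1 Soundness

**Theorem 1.** *If $\mathcal H$ is symmetric and $\vdash_{\mathcal H}\varphi$, then $\vDash_{\mathcal H}\varphi$.*

*Proof.* Models are pseudo-models, so the logic of $\mathcal H$ is an extension of $\mathbf{ALP}$. It contains the exclusion axioms by Lemma 1.

Suppose that the premises of SEP are valid. Every atom outside $P$ can be exchanged with an atom of the same sort in $P\setminus At(\alpha\wedge\beta)$. This exchange fixes $\alpha$ and $\beta$, and preserves validity by symmetry. So the premises are valid for all $p\in\mathcal P$.

Let $w\vDash\alpha\wedge[\equiv]_e\varphi$, and let $v\vDash\beta$ be reached from $w$ along $u$. Every literal over $\mathscr A_e$ that is true at $w$ is true at $v$. Thus $w\equiv_ev$, and $v\vDash\varphi$. ∎

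### 4.2 Completeness

We first build finite models over a single assignment. We then use SEP to find a suitable assignment for a given consistent formula.

**Lemma 2.** *The following are derivable in $\mathbf{ALP}$:*

1. *the S5 axioms for $C_e$, and $C_e\psi\leftrightarrow\Box_mC_e\psi$ for $m\in\{e,\bar e\}$;*
2. *$A_e\psi\leftrightarrow\bigwedge_{p\in At(\psi)}A_ep$;*
3. *$\omega\to C_e\omega$ and $\omega\to\Box_m\omega$, for awareness formulas $\omega$ and all $m\in\mathcal I$;*
4. *$A_ep\wedge\ell\to[\equiv]_e\ell$ for $\ell\in\{p,\neg p\}$.*

*Proof.* (1) MIX and T give the equivalence and T for $C_e$. With axiom 5 for $\Box_m$, the equivalence yields $\neg C_e\psi\to[\equiv]_eL_{\bar e}\neg C_e\psi$. Necessitation and IND now give 5 for $C_e$.

(2) Use induction on $\psi$.

(3) For $C_e$, apply KA and NKA to a disjunctive normal form of $\omega$. For $\Box_m$, choose $e$ with $m\in\{e,\bar e\}$. Then (1) gives $C_e\omega\to\Box_m\omega$.

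(4) The positive case is an axiom. Write $\Diamond$ for $\neg[\equiv]_e\neg$. By (3), AN[≡] and S5, the formula $A_ep\wedge\Diamond p$ successively implies $\Diamond(A_ep\wedge p)$, $\Diamond[\equiv]_ep$ and $p$. This gives the negative case. ∎

We use the canonical model of an extension of $\mathbf{ALP}$ (Blackburn et al., 2001, Chapter 4). Its points are the maximal consistent sets. Each operator $O$ among $\Box_m,C_e$ relates $x$ to $y$ when $\{\psi:O\psi\in x\}\subseteq y$. This is an equivalence relation, and $O\psi\in x$ iff $\psi$ belongs to all points related to $x$.

Write $r_m$ for the relation of $\Box_m$. A *component* is a class of the equivalence relation generated by all these relations, including those of the $C_e$. By Lemma 2(3), its members contain the same awareness formulas.

**Lemma 3.** *Let a set carry some reflexive relations and a colouring with at most $k$ colours. Suppose that points of equal colour joined by a path of $2k$ steps are joined by one step. Then any two points joined by a path are joined by a path of exactly $2k$ steps.*

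*Proof.* Short paths can be padded. In a longer path $x_0,x_1,\dots$, two of $x_0,x_2,\dots,x_{2k}$ have the same colour. Replace the segment between them by one step, and repeat. ∎

Now fix an assignment $\mathscr B$. Put $\mathscr B_j=\emptyset$ for $j\in\mathcal G$, so that $R_m$ preserves the atoms of $\mathscr B_m$ for every $m\in\mathcal I$.

**Definition 6.** For $e\in E$, let
$$U_e=\{m\in\mathcal I:\mathscr B_e\setminus\mathscr B_m\text{ is finite}\},\qquad D_e=\bigcup_{m\in U_e}(\mathscr B_e\setminus\mathscr B_m).$$
Thus $e\in U_e$ and $D_e$ is a finite subset of $\mathscr B_e$. Let $B_e\psi$ be the conjunction of all $\Box_u\psi$ with $u$ a word of length $2^{|D_e|+1}$ over $U_e$.

An *$e$-description* is a conjunction, in a fixed order, of one literal for each atom of $D_e$. The empty conjunction is $\top$. The *agreement formulas* of $\mathscr B$ are
$$\delta\wedge[\equiv]_e\psi\to B_e(\delta\to\psi),$$
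where $e\in E$, $\delta$ is an $e$-description, and $\psi$ is any formula.

These formulas are valid over $\mathscr B$: steps from $U_e$ preserve $\mathscr B_e\setminus D_e$, and $\delta$ fixes the remaining atoms of $\mathscr B_e$.

Fix also a formula $\varphi$ and a finite set $P_0$ of atoms containing $At(\varphi)$ and every $D_e$.

**Definition 7.** Let $\Phi$ be the least set that contains $\varphi$ and the atoms of $P_0$, is closed under subformulas, and contains $A_e\psi$ and $C_e\psi$ whenever it contains $K_e\psi$. Let $\Phi_e$ consist of its members of the form $[\equiv]_e\psi$ or $C_e\psi$. Put
$$I_e=\{B_e(\delta\to\gamma):\gamma\in\Phi_e,\ \delta\text{ an }e\text{-description}\},\qquad\Psi=\Phi\cup\bigcup_eI_e .$$
A *type* is a set $s\subseteq\Psi$ with the following properties.

- **(T1)** On $\Phi$, membership respects $\neg$ and $\wedge$. Moreover, $A_e\psi\in s$ iff $At(\psi)\subseteq\mathscr B_e$, and $K_e\psi\in s$ iff $A_e\psi,C_e\psi\in s$, for such formulas in $\Phi$.
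- **(T2)** If $\Box_m\psi$ or $C_e\psi$ belongs to $s\cap\Phi$, then $\psi\in s$.
- **(T3)** For $\gamma\in\Phi_e$, we have $\gamma\in s$ iff $B_e(\delta\to\gamma)\in s$, where $\delta$ is the $e$-description whose positive atoms are $s\cap D_e$.

Write $s\sim_mt$ if the types $s,t$ agree on:

- the atoms in $P_0\cap\mathscr B_m$;
- the formulas $\Box_m\psi\in\Phi$;
- the formulas $C_e\psi\in\Phi$ with $m\in\{e,\bar e\}$;
- every $I_e$ with $m\in U_e$.

**Definition 8.** A *quasi-model* for $(\varphi,\mathscr B,P_0)$ is a set $Q$ of types, one of which contains $\varphi$, such that for all $s\in Q$:

- **(Q1)** If $\Box_m\psi\in\Phi\setminus s$, then $s\sim_mt$ for some $t\in Q$ with $\psi\notin t$.
- **(Q2)** If $C_e\psi\in\Phi\setminus s$, then a path of $\sim_e$- and $\sim_{\bar e}$-steps in $Q$ leads from $s$ to some $t$ with $\psi\notin t$.

**Lemma 4.** *Let $\tau$ be the pattern of $\mathscr B$ on $P_0$, and let $X$ be a component for an extension of $\mathbf{ALP}$. Suppose that some member of $X$ contains $\varphi\wedge d_\tau$, and that all members contain the agreement formulas of $\mathscr B$. Then $Q=\{x\cap\Psi:x\in X\}$ is a quasi-model.*

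*Proof.* Every $x\in X$ contains $d_\tau$, so (T1) follows from Lemma 2(2) and KAC. Condition (T2) follows from T. For (T3), if $\gamma\in x$ then $[\equiv]_e\gamma\in x$, by S5 or Lemma 2(1). An agreement formula then gives $B_e(\delta\to\gamma)\in x$. The converse follows from T.

Next, we show that $x\,r_m\,y$ implies $x\cap\Psi\sim_my\cap\Psi$. For the first three groups of formulas, use AN[≡], S5 and Lemma 2(1), together with the symmetry of $r_m$.

For the fourth group, colour the members of $X$ by their $e$-descriptions. By the agreement formulas, points of equal colour joined by $2^{|D_e|+1}$ steps from $U_e$ are $r_e$-related. By Lemma 3, $B_e\psi\in x$ iff $\psi$ belongs to every point connected to $x$ by steps from $U_e$. This condition is invariant under $r_m$ for $m\in U_e$, as required.

Condition (Q1) is now immediate. For (Q2), let $C_e\psi\in\Phi\setminus x$. Let $Y$ be the set of types reachable in $Q$ from $x\cap\Psi$ by $\sim_e$- and $\sim_{\bar e}$-steps. As $\Psi$ is finite, there is a Boolean combination $\chi$ of its members such that $\chi\in y$ iff $y\cap\Psi\in Y$.

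Every member of $X$ contains $\chi\to[\equiv]_eL_{\bar e}\chi$. Since $X$ is closed under the relation of $C_e$, we have $C_e(\chi\to[\equiv]_eL_{\bar e}\chi)\in x$. By IND, $C_e\chi\in x$. Some $C_e$-successor of $x$ omits $\psi$. It contains $\chi$, so its type lies in $Y$. ∎

The next lemma produces a model in which $\equiv_e$ really is agreement on $\mathscr B_e$. We need atoms of $\mathscr B_e$ to record the formulas in $I_e$, but each such atom may also belong to other awareness sets. We therefore record each formula as the parity of several atoms, so that any step allowed to change it has an atom it can change.

**Lemma 5.** *If $(\varphi,\mathscr B,P_0)$ has a quasi-model, then $\varphi$ is true in a model over $\mathscr B$ with at most $2^{(1+|E||\mathcal I|)|\Psi|}$ worlds, in which only finitely many atoms are true anywhere.*

*Proof.* Restrict $Q$ to the types connected, by the relations $\sim_m$, to a fixed type containing $\varphi$. This is still a quasi-model. If $U_e=\mathcal I$, all its types agree on $I_e$.

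For each $e\in E$, $\beta\in I_e$ and $m\notin U_e$, choose an atom
$$z(e,\beta,m)\in\mathscr B_e\setminus(\mathscr B_m\cup P_0).$$
These sets are infinite, so the chosen atoms can be taken distinct. Let $Z$ be the set of them.

The worlds are the pairs $(s,g)$ with $s\in Q$ and $g\subseteq Z$ such that, whenever $U_e\ne\mathcal I$ and $\beta\in I_e$,
$$\beta\in s\iff|\{m\notin U_e:z(e,\beta,m)\in g\}|\text{ is odd}.$$
These conditions involve disjoint non-empty sets of atoms, so every $s\in Q$ occurs in some world. The atoms true at $(s,g)$ are those in $(s\cap P_0)\cup g$. For $j\in\mathcal G$, put $(s,g)R_j(t,h)$ iff $s\sim_jt$. There are at most $2^{|\Psi|+|Z|}$ worlds, which gives the bound. We establish two properties.

*(a) If $(s,g)$ is a world and $s\sim_mt$ in $Q$, then $(s,g)R_m(t,h)$ for some world $(t,h)$.*

Consider each pair $(e,\beta)$ with $\beta\in I_e$ on which $s$ and $t$ differ. Then $m\notin U_e$, so $z(e,\beta,m)$ exists. Obtain $h$ from $g$ by switching all these atoms. Then $(t,h)$ is a world. For $m\in\mathcal G$ we are done. For $m\in E$, no switched atom lies in $\mathscr B_m$, and $s,t$ agree on $P_0\cap\mathscr B_m$. So the two worlds are $\equiv_m$-related.

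*(b) If $(s,g)R_m(t,h)$, then $s,t$ agree on all $\Box_m\psi\in\Phi$, and on all $C_e\psi\in\Phi$ with $m\in\{e,\bar e\}$.*

For $m\in\mathcal G$ this holds by definition. Let $m=e\in E$. The types agree on $D_e\subseteq\mathscr B_e\cap P_0$. They also agree on $I_e$. This was noted above if $U_e=\mathcal I$. Otherwise it follows from the parity conditions, since every $z(e,\beta,m')$ belongs to $\mathscr B_e$. By (T3), they agree on $\Phi_e$.

Finally, we show that $(s,g)\vDash\psi$ iff $\psi\in s$, for $\psi\in\Phi$. We use induction on length, counting $K_e$ as longer than $A_e$ and $C_e$. Atoms are immediate, and (T1) handles the connectives, $A_e$ and $K_e$.

If $\Box_m\psi$ or $C_e\psi$ belongs to $s$, then by (b) it belongs to the type of every world accessible for that operator. By (T2), so does $\psi$. If the formula does not belong to $s$, take the step or path given by (Q1) or (Q2) and lift it by (a). It reaches an accessible world whose type omits $\psi$. The induction hypothesis completes both directions. ∎

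We now choose the assignment. Let $N\ge1$ exceed every entry of every vector in $F$ and the size of every finite sort. Let $c$ be $N$ times the number of kinds.

**Definition 9.** A kind is *abundant* in $\tau$ if at least $N$ atoms have it. An allowed pattern $\tau$ is *full* if every atom outside its domain has the sort of some abundant kind.

For full $\tau$, choose an assignment $\mathscr B^\tau$ extending $\tau$ that gives abundant kinds to all remaining atoms and uses each abundant kind infinitely often.

Such a choice exists because abundant kinds have infinite sorts. It is an assignment because all its signatures occur in the allowed pattern $\tau$. It need not belong to $\mathcal H$, but the next lemma makes this harmless.

**Lemma 6.** *Let $\tau$ be full. Every pattern extended by $\mathscr B^\tau$ is allowed. The sets $U_e$ and $D_e$ of $\mathscr B^\tau$ depend only on $\tau$. Each $D_e$ consists of atoms of non-abundant kinds, so $D_e\subseteq\operatorname{dom}\tau$ and $|D_e|\le c$.*

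*Proof.* Suppose that $\mathscr B^\tau$ extends $\rho$ and that $v\le\#\rho$ with $v\in F$. In abundant coordinates, $v<N\le\#\tau$. In the others, $v\le\#\rho\le\#\tau$. Thus $\tau$ is forbidden, a contradiction.

Membership of an atom in $\mathscr B^\tau_e\setminus\mathscr B^\tau_m$ depends only on its kind. Hence this set is finite iff it contains no atom of an abundant kind. The other claims follow. ∎

**Lemma 7.** *If $\varphi$ is consistent in $\mathbf{ALP}(\mathcal H)$, there is a full pattern $\tau$, defined on $At(\varphi)$ and at most $c$ further atoms, such that $(\varphi,\mathscr B^\tau,\operatorname{dom}\tau)$ has a quasi-model.*

*Proof.* The disjunction of all $d_\tau$ with domain $At(\varphi)$ is a tautology. Choose one for which $\varphi\wedge d_\tau$ is consistent. As long as consistency can be kept, add to $\tau$ a new atom of a kind that is not yet abundant. This stops after at most $c$ steps.

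Put $\theta=\varphi\wedge d_\tau$. By the exclusion axioms, $\tau$ is allowed. Since the process has stopped, every $q\notin\operatorname{dom}\tau$ satisfies
$$\vdash_{\mathcal H}\theta\to\bigvee\{d_{\{q\mapsto\sigma\}}:(\text{sort of }q,\sigma)\text{ is abundant}\}.\tag{1}$$
As $\theta$ is consistent, this disjunction is non-empty. So $\tau$ is full.

Let $X$ be the component of a maximal consistent set containing $\theta$. By Lemmas 4 and 6, it suffices to show that each $y\in X$ contains the agreement formulas of $\mathscr B^\tau$.

The canonical relations are symmetric. Hence $y$ contains a formula $\alpha$ obtained by prefixing $\theta$ with finitely many duals of the operators $\Box_m,C_e$. By Lemma 2(3), every awareness formula provably implied by $\theta$ is provably implied by $\alpha$.

Fix $e$, an $e$-description $\delta$, and a word $u$ over $U_e$. We claim that, for every atom $p$ and $\ell\in\{p,\neg p\}$,
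$$\vdash_{\mathcal H}\alpha\wedge\delta\wedge A_ep\wedge\ell\to\Box_u(\delta\to\ell).\tag{2}$$
If $p\in D_e$, then $\delta\to\ell$ or $\neg(\delta\wedge\ell)$ is a tautology, and (2) follows.

Let $p\notin D_e$. By $d_\tau$ or by (1), $\theta$ provably restricts the signature of $p$ to signatures that $\mathscr B^\tau$ gives to atoms outside $D_e$. By the definition of $D_e$, an atom of $\mathscr B^\tau_e\setminus D_e$ lies in $\mathscr B^\tau_m$ for all $m\in U_e$. There are two cases.

- If $U_e$ contains an agent, there is no such atom. Thus $\theta$, and hence $\alpha$, provably implies $\neg A_ep$, and (2) follows.
- Otherwise, put $\omega=\bigwedge_{f\in U_e}A_fp$. Then $\theta$, and hence $\alpha$, provably implies $A_ep\to\omega$. Lemma 2(3) and (4) give $\omega\wedge\ell\to\Box_f(\omega\wedge\ell)$ for each $f\in U_e$. Iterating along $u$ gives (2).

Applying SEP to (2) yields $\vdash_{\mathcal H}\alpha\wedge\delta\wedge[\equiv]_e\psi\to\Box_u(\delta\to\psi)$ for every $\psi$. Since $\alpha\in y$ and $u$ was arbitrary, $y$ contains the agreement formulas. ∎

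**Theorem 2.** *Let $\mathcal H$ be any symmetric assumption. If $\vDash_{\mathcal H}\varphi$, then $\vdash_{\mathcal H}\varphi$. Every formula $\varphi$ satisfiable over $\mathcal H$ is true in a model over a member of $\mathcal H$ with $2^{O(|\varphi|)}$ worlds, where the constant depends on $\mathcal G$, the sorts and $\mathcal H$.*

*Proof.* Let $\varphi$ be consistent. Lemmas 7 and 5 give a model of $\varphi$ over some $\mathscr B^\tau$, in which all atoms outside a finite set $P\supseteq At(\varphi)$ are false everywhere. By Lemma 6, some $\mathscr A\in\mathcal H$ agrees with $\mathscr B^\tau$ on $P$. By (†), we may replace $\mathscr B^\tau$ by $\mathscr A$. So every consistent formula is satisfiable over $\mathcal H$, which is completeness.

Satisfiable formulas are consistent by Theorem 1. In the construction, $|\Phi|=O(|\varphi|)$ and $|I_e|\le2^c|\Phi|$, so Lemma 5 gives the bound. ∎

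**Corollary 1.** *Two assumptions symmetric for the same sorts have the same logic iff they allow the same patterns. For fixed sorts, there are only countably many such logics.*

*Proof.* A pattern $\tau$ is forbidden iff $\neg d_\tau$ is valid. Conversely, the forbidden patterns determine the finite set $F$, which determines the logic by Theorems 1 and 2. ∎

## 5 COMPLEXITY AND ELIMINATION OF THE RULE

In this section, $\mathcal P=\{p_0,p_1,\dots\}$ is infinite unless stated otherwise.

### 5.1 Complexity

Call $\mathcal H$ *bounded* if some $\kappa\in\mathbb N$ bounds the sizes of all awareness sets in its members.

**Theorem 3.** *Fix a symmetric assumption $\mathcal H$ whose sorts are recognizable in polynomial time. Satisfiability over $\mathcal H$ is NP-complete if $|\mathcal G|=1$ and $\mathcal H$ is bounded. Otherwise it is EXPTIME-complete.*

*Proof.* The algorithms have $F$ and the sizes of the sorts built in. Whether a pattern is allowed or full can then be read from its vector. Atoms outside the input formula matter only through their sorts.

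*Membership in EXPTIME.* By Theorem 1 and the proof of Theorem 2, $\varphi$ is satisfiable iff the conclusion of Lemma 7 holds. Up to renaming the further atoms, there are $2^{O(|\varphi|)}$ candidates for $\tau$, each with $2^{O(|\varphi|)}$ types. For each candidate, start with all types and repeatedly delete those violating (Q1) or (Q2). No member of a quasi-model is ever deleted. So a quasi-model exists iff a type containing $\varphi$ survives.

*The NP case.* Hardness is inherited from propositional logic. For membership, let $w\vDash\varphi$. There is one relation $R$ and one relation $\equiv_e$, and the latter has at most $2^\kappa$ classes. Keep $w$ and the following worlds:

1. for each $\equiv_e$-class and subformula of $\varphi$, a world of the class falsifying it, if there is one;
2. for each two $\equiv_e$-classes joined by an $R$-edge, the ends of one such edge;
3. for each $R$-class met so far and each subformula, a world of the class falsifying it, if there is one.

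This leaves $O(|\varphi|^2)$ worlds. By step 2, the relation $T_e$ of the submodel is the restriction of the original one. Steps 1 and 3 supply all witnesses, so induction shows that subformulas keep their truth values.

Guess this submodel, with the valuation and pattern on $At(\varphi)\cup\mathscr A_e$, and make all other atoms false. Check that the pattern is allowed and that $\varphi$ holds. By (†), every successful guess yields a model over a member of $\mathcal H$.

*EXPTIME-hardness.* Given formulas $\psi_0,\psi_1$ of basic modal logic, it is EXPTIME-hard to decide whether some Kripke model makes $\psi_0$ true somewhere and $\psi_1$ true everywhere (Spaan, 1993; Chen and Lin, 1994). By filtration, finite models suffice. We choose an agent $j$ and operators $\Box'$ and $\boxtimes$ as follows.

- If $\mathcal H$ is unbounded, choose $e$ for which $|\mathscr A_e|$ has no finite bound. Put $j=\bar e$, $\Box'=[\equiv]_e$ and $\boxtimes=C_e$.
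- If $\mathcal H$ is bounded by $\kappa$, choose agents $j\ne j'$. Put $\Box'=L_{j'}$, and let $\boxtimes\psi$ be the conjunction of $\Box_u\psi$ over all words $u$ of length $2^{\kappa+1}$ over $\mathcal I$.

Let $R'$ be the relation of $\Box'$. In both cases, $\boxtimes$ quantifies over an equivalence relation containing $R_j$ and $R'$. In the second case this follows from Lemma 3, with the classes of any $\equiv_e$ as colours.

Take new atoms $o_0,o_1,o_2$. Let the translation $*$ fix atoms, commute with the connectives, and satisfy
$$(\Box\psi)^*=L_j\Big(o_1\to\Box'\big(L_j\neg o_0\to L_j(o_2\to\Box'L_j(o_0\to\psi^*))\big)\Big).$$
The reduction outputs $o_0\wedge\psi_0^*\wedge\boxtimes(o_0\to\psi_1^*)$.

Suppose this formula holds at $w$. Take the $o_0$-worlds in the $\boxtimes$-class of $w$, and relate them by the guarded five-step paths described by $(\Box\psi)^*$. In the resulting Kripke model, $\psi$ holds exactly where $\psi^*$ held. So it has the required properties.

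Conversely, take a finite Kripke model as required, and make $o_0$ true and $o_1,o_2$ false at its worlds. For each edge $\epsilon=(x,y)$, add worlds $\epsilon_1,\epsilon_2$ satisfying only $o_1$, and $\epsilon_3,\epsilon_4$ satisfying only $o_2$. Let $R_j$ be the equivalence relation generated by the pairs $(x,\epsilon_1),(\epsilon_2,\epsilon_3),(\epsilon_4,y)$. Let $R'$ be the one generated by $(\epsilon_1,\epsilon_2),(\epsilon_3,\epsilon_4)$. The remaining agents get the identity relation. The guarded paths from $x$ end exactly at its original successors, so the output formula is satisfied.

In the bounded case, any profile in $\mathcal H$ will do. In the unbounded case, we must arrange ${\equiv_e}=R'$. Choose a profile for which $\mathscr A_e$ has, outside the output formula, a distinct atom for each $R'$-class. Make that atom true exactly on its class, and make all other atoms outside the formula false. The atoms of the formula are constant on $R'$-classes, so ${\equiv_e}=R'$. ∎

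### 5.2 Elimination of the Rule

A *schema* is built like a formula from formula variables and atom variables. Its instances put arbitrary formulas for the former and distinct atoms for the latter. Its *depth* is the nesting depth of its modal operators. A set of schemas *axiomatizes* $\mathcal H$ if the least extension of $\mathbf{ALP}$ containing their instances is the logic of $\mathcal H$. The rule SEP is not available here.

**Definition 10.** Let $\mathrm{Sig}(\mathscr A)$ be the set of signatures occurring in $\mathscr A$. An assumption $\mathcal H$ is *qualitative* if membership in it depends only on $\mathrm{Sig}(\mathscr A)$.

A pattern *forces* the inclusion $\mathscr A_e\subseteq\mathscr A_f$ if all its extensions in $\mathcal H$ satisfy it. We call $\mathcal H$ *convex* if every allowed pattern has an extension in $\mathcal H$ satisfying only the inclusions that the pattern forces.

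**Theorem 4.** *For infinite $\mathcal P$ and qualitative $\mathcal H$, the following are equivalent:*

1. *$\mathcal H$ is convex;*
2. *finitely many schemas axiomatize $\mathcal H$;*
3. *some set of schemas of bounded depth axiomatizes $\mathcal H$.*

*Proof.* Since $\mathcal H$ is qualitative and $\mathcal P$ is infinite, we have the following.

(‡) Let $\mathscr A\in\mathcal H$. Every pattern with range in $\mathrm{Sig}(\mathscr A)$ extends to a member of $\mathcal H$ that has the same signatures as $\mathscr A$, each occurring infinitely often. This member satisfies the same inclusions as $\mathscr A$.

$(1)\Rightarrow(2)$. Up to renaming, there are finitely many injective patterns $\rho$. For each forbidden one, take the schema $\neg d_\rho$. For each allowed one, and each inclusion $\mathscr A_e\subseteq\mathscr A_f$ that it forces, take
$$d_\rho\wedge[\equiv]_e\psi\to[\equiv]_f\psi.\tag{3}$$
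These schemas are valid.

Let $\varphi$ belong to a maximal consistent set $x$ of the resulting system, with component $X$. Let $\tau$ be the pattern on $At(\varphi)$ with $d_\tau\in x$, and let $\rho$ be an injective restriction with the same range. Then $\rho$ is allowed. By convexity and (‡), $\tau$ extends to some $\mathscr B\in\mathcal H$ that satisfies only inclusions forced by $\rho$ and uses each of its signatures infinitely often.

For this profile, $U_e=\{f\in E:\mathscr B_e\subseteq\mathscr B_f\}$ and $D_e=\emptyset$. All members of $X$ contain $d_\rho$, so (3) gives $r_f\subseteq r_e$ on $X$ for $f\in U_e$. As $r_e$ is transitive, they all contain the agreement formulas. Lemmas 4 and 5 give a model of $\varphi$ over $\mathscr B$.

$(2)\Rightarrow(3)$ is immediate.

$(3)\Rightarrow(1)$. Let $\tau$ witness the failure of convexity, and consider any set of valid schemas of depth at most $n$. We construct a pseudo-model in which all their instances hold but a valid formula fails.

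List the inclusions not forced by $\tau$ as $\mathscr A_{e_l}\subseteq\mathscr A_{f_l}$, for $1\le l\le r$. Every extension of $\tau$ in $\mathcal H$ satisfies one of them. In particular $r\ge1$, so $|E|>1$ and there are distinct agents $a,b$. For each $l$, choose an extension $\mathscr A^{(l)}\in\mathcal H$ of $\tau$ and a signature $\sigma_l\in\mathrm{Sig}(\mathscr A^{(l)})$ with $e_l\in\sigma_l$ and $f_l\notin\sigma_l$.

Let $k=6n+6$. The pseudo-model $M$ has worlds $0,\dots,(r+1)k$, and:

- $R_a$ joins the pairs $\{2i,2i+1\}$, $R_b$ joins the pairs $\{2i+1,2i+2\}$, and the other $R_j$ are the identity;
- the non-singleton classes of $S_e$ are the pairs $\{lk,lk+1\}$ with $1\le l\le r$ and $e\notin\sigma_l$;
- every atom is true exactly at $0$;
- the assignment extends $\tau$ and uses only signatures in its range.

Write $\Diamond\psi$ for $\neg L_a\neg\psi\vee\neg L_b\neg\psi$. For any atom $p$, the formula $\Diamond^ip$ is true exactly at $0,\dots,i$. Hence
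$$\zeta=d_\tau\wedge\bigwedge_{l=1}^r\Diamond^{lk}\big([\equiv]_{e_l}\Diamond^{lk}p\wedge\neg[\equiv]_{f_l}\Diamond^{lk}p\big)$$
is true at $0$. But $\vDash_{\mathcal H}\neg\zeta$, since the profile of a model of $\zeta$ would extend $\tau$ and violate all the listed inclusions.

It remains to show that an instance $\iota$ of one of the schemas is true at each world $w$ of $M$. For any $p$, Boolean combinations of the $\Diamond^ip$ define all sets of worlds. After adding tautological conjuncts, every formula is therefore equivalent in $M$ to one with the same atoms whose only modal operators are $L_a,L_b$. Such a replacement also preserves truth under $A_e$ and $K_e$, since the atoms are unchanged. So we may assume that all formulas substituted into $\iota$ have this form.

Choose $l\in\{1,\dots,r\}$ with $lk$ nearest to $w$. We define a model $M'$ with the same worlds and the same $R_j$. The atoms of $\iota$ keep their signatures and truth sets. By (‡) for $\mathscr A^{(l)}$, their pattern extends to a profile in $\mathcal H$ using each signature of $\mathscr A^{(l)}$ infinitely often.

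Consider the partition of the worlds whose only non-singleton block is $\{lk,lk+1\}$. For each $e$ and each block, make a new atom of the awareness set indexed by $e$ true exactly on that block. Make one more new atom, of signature $\sigma_l$, true exactly at $lk$. All remaining atoms are false. Then $\equiv_e$ in $M'$ is $S_e$ with the pairs $\{l'k,l'k+1\}$, $l'\ne l$, split into singletons.

In both structures, each accessibility relation, including $T_e$, moves a world by at most $3$. A world within $3n$ of $w$ is at distance at least $k/2-3n=3$ from every such $l'k$. It therefore has the same accessible worlds in both structures. The substituted formulas have the same truth sets in both, and their atoms have the same signatures.

By induction, the instance of a subschema of depth $d$ has the same truth value in $M$ and $M'$ at all worlds within $3(n-d)$ of $w$. Since $\iota$ is valid, it holds at $w$ in $M'$, and hence in $M$. Thus everything derivable from the schemas is true throughout $M$, and $\neg\zeta$ is not derivable. ∎

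The assumption $\mathcal H_{\rm cmp}$ of the example is qualitative but not convex. The pattern $\{p\mapsto\emptyset\}$ forces neither of its two inclusions, although every extension satisfies one. So it has no axiomatization by schemas of bounded depth.

We can also settle the case considered by Kubono et al. (2023).

**Corollary 2.** *For infinite $\mathcal P$, the logic of all profiles is $\mathbf{ALP}+\mathrm{INC}$. For arbitrary non-empty countable $\mathcal P$, the system $\mathbf{ALP}$ is complete for all profiles iff $|\mathcal G|=1$ and $\mathcal P$ is infinite.*

*Proof.* Let $\mathcal P$ be infinite. A pattern is forbidden only if it violates AI. Every allowed pattern extends to a profile containing all signatures $\{(i,j),(i,i)\}$. The only inclusions in such a profile are the trivial ones and $\mathscr A^i_j\subseteq\mathscr A^i_i$. So the assumption is convex, and the schemas in the proof of Theorem 4 follow from AI and INC. With one agent, INC is a tautology. Proposition 1 covers the other cases. ∎

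## 6 RELATED WORK

The closest work is that of Kubono et al. (2023), from which we take the language, the semantics and Table 1. Kubono (2024) indexes awareness sets by chains of agents, and observes that the analogue of INC is valid. Kubono and Tojo (2025) study a variant in which awareness depends on the world. Each of these papers states completeness for the class of all its models. Theorem 2 instead applies to every symmetric restriction of the awareness sets of $\mathcal{ALP}$.

Grossi et al. (2013) axiomatize modalities for agreement on finite, explicitly named sets of atoms. Our agreement formulas are relativized versions of their reduction axiom. In our setting, the sets may be infinite and their members need not be named.

Several of our tools come from elsewhere. Rules with a fresh atom go back to Gabbay (1981). Fine (1971) and Bezhanishvili and Hodkinson (2004) use well-quasi-orders to axiomatize whole families of modal logics finitely. The argument for (Q2) follows Kozen and Parikh (1981), and the deletion of types follows Pratt (1979). The parity encoding in Lemma 5 is additive secret sharing. Related copying constructions are used for intersections of relations, for example by Balbiani and van Ditmarsch (2024). The term "convex" is borrowed from the corresponding property of equalities in Nelson and Oppen (1979).

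## 7 CONCLUSION

We have corrected the completeness theorem for $\mathcal{ALP}$ and extended it to every symmetric assumption on awareness. On the logical side, such an assumption contributes only finitely many excluded patterns, up to renaming, and one finitary rule recovers all their consequences for knowledge and indistinguishability. On the computational side, we determined the exact complexity of these logics for infinitely many atoms and polynomial-time sorts.

Some questions remain. Theorem 4 treats only qualitative assumptions, and we have no criterion for eliminating SEP under assumptions that count atoms. Our results also use global awareness sets. It would be interesting to know whether Theorem 2 has a counterpart when awareness varies between worlds.
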